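# A Short Proof of Asymptotic Normality for Nonparametric Instrument Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central limit theorem of Chen, Jiang and Li (2023, Theorem 3) for nonparametric instrument model averaging with a fixed number of instruments. Lagrange interpolation on one knot interval bounds the expected leverage of a spline fit. The theorem then follows from the Cauchy–Schwarz inequality and one standardization, with no analysis of the spline Gram matrix and no concentration inequality. We make three points of the original statement explicit: the scores converge jointly, the variances are finite, and each instrument is supported on an interval. Examples show that the statement is false if any one of these is omitted. For splines whose order matches the smoothness, the proof also covers weak instruments, and it lowers the original eigenvalue threshold to its cube.

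*Keywords:* Instrumental variable, Leverage, Model averaging, Regression spline, Two-stage least squares, Weak instruments.

## 1 Introduction

Two-stage least squares (2SLS) with a nonparametric first stage can exploit an instrumental variable (IV) whose effect on the exposure is nonlinear (Newey, 1990). When several IVs are available, a fully nonparametric first stage is hard to fit, and averaging simpler models is a practical alternative. Kuersteiner and Okui (2010) averaged linear first stage predictions, and Li et al. (2015) averaged marginal nonparametric regressions for forecasting. Chen, Jiang and Li (2023), henceforth CJL, proposed nonparametric instrument model averaging (NIMA), which fits one spline regression per IV and combines the fits by least squares. Their main inferential result, Theorem 3, states that this estimator is consistent and asymptotically normal. Their Theorem 1 is a special case, and their Corollary 1 is an application.

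The difficulty is that the fitted instruments depend on the structural errors, so one must control the noise that passes through a spline projection. The usual theory of series regression first shows that the sample Gram matrix of the growing basis is close to its expectation (Newey, 1997; Huang, 2003; Huang et al., 2004). A trace calculation is enough if the conditional variances are bounded; see Donald and Newey (2001) and Györfi et al. (2002, Chapter 11). Chen, Chen and Lewis (2020) gave an elementary proof for a sample-splitting estimator under strong identification and a bounded conditional error variance. However, NIMA does not split the sample, and Theorem 3 of CJL does not bound the conditional variances. Neither shortcut therefore yields the whole theorem.

We bound the expected leverage of one observation directly. The bound holds for every sample size and every number of knots, so no exceptional event has to be controlled. Its proof extends to splines the inverse binomial moment calculation for histogram estimates (Györfi et al., 2002, Chapter 4), using the standard extremal property of leverage. The remaining step is the classical replacement of estimated instruments by true ones, as in Newey (1990). We perform it in standardized coordinates, where the only random matrix to be inverted tends to the identity. CJL first establish consistency of the weights, whereas here it is a by-product.

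Beyond elementary probability and linear algebra, the proof cites only the Jackson inequality for splines. We know of no proof of the theorem other than that of CJL. Their supplementary file was not available to us, so our comparison is with their main text and with the standard arguments above.

## 2 Methods

We observe $n$ independent copies of $(Y,X,\mathbb Z)$, where $\mathbb Z=(Z_1,\ldots,Z_d)^\top$ and

$$Y=X\beta+\epsilon,\qquad X=m_k(Z_k)+e_k,\qquad m_k(Z_k)=E(X\mid Z_k).\tag{1}$$

To accommodate weak IVs, the distribution may depend on $n$. Constants, including the generic constant $C$, depend on neither $n$ nor $k$. The symbols $\mathbf Y,\mathbf X,\boldsymbol\epsilon,\mathbf e_k,\mathbf m_k$ denote $n$-vectors of sample values, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

We work under the following conditions.

(A1) $E(\epsilon\mid\mathbb Z)=0$ and $EX^2+E\epsilon^2\le C_0$.

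(A2) Each $Z_k$ takes values in a compact interval, rescaled to $[0,1]$, on which it has a density bounded below by $c_0>0$. For an integer $s\ge0$ and an $\alpha\in(0,1]$ with $r=s+\alpha\ge1$,
$$|m_k^{(s)}(t)-m_k^{(s)}(t')|\le L|t-t'|^\alpha\quad\text{for } t,t'\in[0,1].$$

(A3) The splines have a fixed order $q\ge s+1$, that is, degree at most $q-1$, on $K$ knot intervals of equal length. Their dimension $J=K+q-1$ satisfies $J\to\infty$ and $J^{2r+1}=O(n)$.

Condition (A1) is (C2) of CJL together with finite variances. Condition (A2) follows from their (C4) when the support is an interval, and their choice of $J$ in (C5) satisfies (A3). CJL do not specify the spline order. For a distribution that does not depend on $n$, every order is covered: their $m_k$ are Lipschitz, so we may take $s=0$ and $r=1$.

Write $\delta_n=J^{-r}$. By (A2) and (A3),

$$J/n\le C\delta_n^2,\qquad J\delta_n\le1.\tag{2}$$

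### 2.1 Spline Projection: Single IV

We begin with one IV and drop the index $k$. In this subsection and its proofs, $Z_1,\ldots,Z_n$ are the observations of that IV. Let $\mathbf P$ be the orthogonal projection onto the space of vectors $(f(Z_1),\ldots,f(Z_n))^\top$, where $f$ ranges over the splines. The first stage fit is $\hat{\mathbf m}=\mathbf P\mathbf X$.

**Lemma 1** *Let $(Z_i,\xi_i)$, $i=1,\ldots,n$, be independent and identically distributed. Suppose $Z_1\in[0,1]$ has density at least $c_0$, $E(\xi_1\mid Z_1)=0$ and $E\xi_1^2<\infty$. There is a constant $C_q$, depending only on $q$, such that for all $n$ and $K$,*

$$E\|\mathbf P\boldsymbol\xi\|^2\le C_q\,c_0^{-1}K\,E\xi_1^2 .$$

The bias is handled by the Jackson inequality (de Boor, 1968; de Boor, 2001, Chapter XII). It states that if $h\in C^s[0,1]$ and $s<q$, then some spline $f$ of order $q$ on our knots satisfies

$$\sup|h-f|\le C_q'K^{-s}\sup_{|t-t'|\le1/K}|h^{(s)}(t)-h^{(s)}(t')|,$$

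where $C_q'$ depends only on $q$. Thus $m=f+b$, where $f$ is a nonrandom spline and $\sup|b|\le C\delta_n$. Since $\mathbf P$ reproduces splines,

$$\hat{\mathbf m}-\mathbf m=\mathbf P(\mathbf e+\mathbf b)-\mathbf b.\tag{3}$$

The first term depends on $\boldsymbol\epsilon$, but its inner product with $\boldsymbol\epsilon$ equals its inner product with the much shorter vector $\mathbf P\boldsymbol\epsilon$. Two applications of Lemma 1 then give all that we need about the first stage.

**Theorem 1** *Suppose (A1) to (A3) hold. Then*

$$E\|\hat{\mathbf m}-\mathbf m\|^2\le Cn\delta_n^2\qquad\text{and}\qquad E|(\hat{\mathbf m}-\mathbf m)^\top\boldsymbol\epsilon|\le C\sqrt{nJ}\,\delta_n .$$

All proofs appear in the supplementary material at the end of this paper.

### 2.2 Limit Theory for Model Averaging: Low-dimensional IV

Now let $d$ be fixed. Put $\mathbf M=(\mathbf m_1,\ldots,\mathbf m_d)$ and $\hat{\mathbf M}=(\hat{\mathbf m}_1,\ldots,\hat{\mathbf m}_d)$, where $\hat{\mathbf m}_k=\mathbf P_k\mathbf X$ is the fit from the $k$th IV. Let $\mathbf U$ have entries $u_{kl}=E[m_k(Z_k)m_l(Z_l)]$, and let $\mathbf v$ have entries $v_k=E[m_k(Z_k)X]$. Their estimates are $\hat{\mathbf U}=n^{-1}\hat{\mathbf M}^\top\hat{\mathbf M}$ and $\hat{\mathbf v}=n^{-1}\hat{\mathbf M}^\top\mathbf X$.

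The optimal weights are $\boldsymbol\omega^*=\mathbf U^{-1}\mathbf v$, and the NIMA estimator is defined by

$$\hat{\boldsymbol\omega}=\hat{\mathbf U}^{-1}\hat{\mathbf v},\qquad \hat{\mathbf X}=\hat{\mathbf M}\hat{\boldsymbol\omega},\qquad \hat\beta=(\hat{\mathbf X}^\top\hat{\mathbf X})^{-1}\hat{\mathbf X}^\top\mathbf Y.\tag{4}$$

We introduce the combined strength $\mu$, a unit vector $\mathbf a$ and the standardized score $\mathbf S$:

$$\mu=(\mathbf v^\top\mathbf U^{-1}\mathbf v)^{1/2},\qquad \mathbf a=\mu^{-1}\mathbf U^{-1/2}\mathbf v,\qquad \mathbf S=n^{-1/2}\mathbf U^{-1/2}\mathbf M^\top\boldsymbol\epsilon.$$

Two more conditions are used.

(A4) The smallest eigenvalue of $\mathbf U$ is at least $\rho_n>0$, where $\delta_n/\rho_n\to0$.

(A5) $\mathbf S\xrightarrow{D}N(\mathbf 0,\sigma^2\mathbf I_d)$.

Condition (C6′) of CJL requires $\rho_n$ to dominate $\delta_n^{1/3}$, so it implies (A4). For a fixed distribution, (A4) only says that $\mathbf U$ is positive definite. In that case (A5) says that $n^{-1/2}\mathbf M^\top\boldsymbol\epsilon\xrightarrow{D}N(\mathbf 0,\sigma^2\mathbf U)$. This is their (C8′) read jointly, as Case 1 below shows is needed. Their conditions (C1), (C3), (C7′) and (C9) are not invoked.

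**Theorem 2** *Suppose $d$ is fixed and (A1) to (A4) hold. Then (4) is well defined with probability tending to one, and the following statements hold.*

*(i) $\hat\beta\xrightarrow{P}\beta$ and $\|\hat{\boldsymbol\omega}-\boldsymbol\omega^*\|=O_p(\delta_n\rho_n^{-3/2})$.*

*(ii) If $\mathbf S=O_p(1)$, then $\sqrt n\,\mu(\hat\beta-\beta)=\mathbf a^\top\mathbf S+o_p(1)$.*

*(iii) If (A5) holds, then $\sqrt n\,\mu(\hat\beta-\beta)\xrightarrow{D}N(0,\sigma^2)$. For a fixed distribution this reads*

$$\sqrt n(\hat\beta-\beta)\xrightarrow{D}N\big(0,[\mathbf v^\top\mathbf U^{-1}\mathbf v]^{-1}\sigma^2\big).$$

Parts (i) and (iii) give Theorem 3 of CJL, and $d=1$ gives their Theorem 1. The bound on the weights tends to zero under (C6′), which gives their Theorem 2. Part (ii) also identifies the limit when (A5) fails.

**Corollary 1** *Suppose $d$ and the distribution are fixed, (A1) to (A3) hold, and $\mathbf U$ is positive definite. With $g=\sum_k\omega_k^*m_k(Z_k)$,*

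$$\sqrt n(\hat\beta-\beta)\xrightarrow{D}N\big(0,\mu^{-4}E[g^2\epsilon^2]\big).$$

In this setting the variance formula of CJL is therefore correct exactly when $E[g^2\epsilon^2]=\sigma^2\mu^2$. A sufficient condition is $E(\epsilon^2\mid\mathbb Z)=\sigma^2$.

### 2.3 Limit Theory for Model Averaging: High-dimensional IV

When $d$ diverges, CJL select a set $\hat{\mathcal A}$ of IVs by penalized least squares and apply (4) to that set. Denote the result by $\hat\beta_{\hat{\mathcal A}}$. We do not study the selection step, which is the subject of their Theorem 4. Once selection is consistent, however, our argument applies to the refitted estimator.

**Theorem 3** *Suppose $P(\hat{\mathcal A}=\mathcal A)\to1$ for a nonrandom set $\mathcal A$ of $p\ge1$ IVs, which may depend on $n$. Define $\mathbf U,\boldsymbol\omega^*,\mu$ and $\mathbf S$ from these IVs. If they satisfy (A1) to (A4) and $p\delta_n/\rho_n\to0$, then*

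$$|\hat\beta_{\hat{\mathcal A}}-\beta|=O_p\left(\rho_n^{-1}\sqrt{\frac{p}{n\|\boldsymbol\omega^*\|^2}}\right).$$

*If in addition $p$ is fixed and (A5) holds, then $\sqrt n\,\mu(\hat\beta_{\hat{\mathcal A}}-\beta)\xrightarrow{D}N(0,\sigma^2)$.*

Given consistent selection, the first conclusion is the rate in Theorem 5 of CJL without its factor $\sqrt{\log(dn)}$. The second corresponds to their Corollary 1.

## 3 Examples

We have read three requirements into the original statement. Each case below satisfies the conditions of CJL's Theorem 3 as printed, together with two of the three requirements, yet the conclusion fails. Throughout, $r>2$, $J$ is of exact order $n^{1/(2r+1)}$, and $q\ge2$.

**Case 1.** Marginal convergence of the scores ($d=2$). Let $Z_1,Z_2$ be uniform on $[-1,1]$ and $\eta$ be standard normal, all independent. Set

$$\epsilon=\sqrt{1+Z_1Z_2}\;\eta,\qquad X=Z_1+Z_2+\epsilon.$$

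Then $m_k(z)=z$, $\mathbf U=\mathbf I_2/3$, $g=Z_1+Z_2$ and $\mu^2=2/3$. Since $E[Z_k^2\epsilon^2]=1/3$, each score separately satisfies (C8′) with $\sigma^2=E\epsilon^2=1$. But $E[g^2\epsilon^2]=2/3+2/9=8/9$. By Corollary 1 the limiting variance is $2$, whereas the printed formula gives $3/2$.

**Case 2.** Infinite variance ($d=1$). Let $Z$ be uniform on $[-1,1]$, $\epsilon$ be standard normal, and $T$ be symmetric with $P(|T|>t)=t^{-\gamma}$ for $t\ge1$, all independent. Choose $\gamma>1$ with $2-2/\gamma<1/(2r+1)$, and set

$$X=Z+\epsilon+T.$$

Then every limit distribution of $\sqrt n(\hat\beta-\beta)$ has mass at least $1/2$ at zero. Some moment condition beyond the printed ones is thus required, although we do not claim that finite variance is the weakest possible.

**Case 3.** Compact support with gaps ($d=1$). Let $Z$ be uniform on $[-1,0]\cup\bigcup_{j\ge10}I_j$, where $I_j=[1/j,\,1/j+2^{-j}]$. Let $\tau=1$ on $[-1,0]$ and $\tau=2^{j/2}/j$ on $I_j$. With an independent symmetric sign $\eta$, set

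$$\epsilon=\tau(Z)\eta,\qquad X=Z-EZ+\epsilon.$$

The variances are finite, and (C8′) holds with $\sigma^2=E[m(Z)^2\epsilon^2]/E[m(Z)^2]$. Nevertheless $\sqrt n(\hat\beta-\beta)$ is not bounded in probability.

## SUPPLEMENTARY MATERIAL

Sections S.1 to S.3 contain the whole proof of the main theorem.

### S.1 Proof of Lemma 1

Given $Z_1,\ldots,Z_n$, the $\xi_i$ are independent and centered. By symmetry, $E\|\mathbf P\boldsymbol\xi\|^2=nE[P_{11}\xi_1^2]$. It suffices to show that $E(P_{11}\mid Z_1,\xi_1)\le C_qK/(c_0n)$.

Condition on $(Z_1,\xi_1)$. Cut the knot interval containing $Z_1$ into $2q$ equal parts, and call the odd-numbered parts $I_1,\ldots,I_q$. Any points $t_l\in I_l$ are at least $1/(2qK)$ apart, so their Lagrange basis polynomials are bounded by $(2q)^{q-1}$ on this knot interval. A spline $f$ is a polynomial of degree less than $q$ there. Interpolation and the Cauchy–Schwarz inequality give

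$$f(Z_1)^2\le\kappa\sum_{l=1}^q f(t_l)^2,\qquad \kappa=q(2q)^{2q-2}\ge1.$$

Let $N_l$ count the points $Z_2,\ldots,Z_n$ in $I_l$, and put $N=\min_lN_l$. These points contain $N$ disjoint tuples $(t_1,\ldots,t_q)$. Summing over the tuples and adding $f(Z_1)^2\le\kappa f(Z_1)^2$ gives

$$(1+N)f(Z_1)^2\le\kappa\sum_{i=1}^nf(Z_i)^2.$$

Choose $f$ whose sample values form the first column of $\mathbf P$. Then $f(Z_1)=\sum_if(Z_i)^2=P_{11}$, so

$$P_{11}\le\frac{\kappa}{1+N}\le\kappa\sum_{l=1}^q\frac1{1+N_l}.$$

Each $N_l$ is binomial with $n-1$ trials and success probability $\pi_l\ge c_0/(2qK)$. Hence

$$E\frac1{1+N_l}=\int_0^1(1-\pi_l+\pi_lt)^{n-1}dt\le\frac1{n\pi_l}\le\frac{2qK}{c_0n}.$$

The lemma follows with $C_q=2q^2\kappa$. ∎

### S.2 Proof of Theorem 1

Put $\mathbf h=\mathbf P(\mathbf e+\mathbf b)$, so that $\hat{\mathbf m}-\mathbf m=\mathbf h-\mathbf b$ by (3). Both $e$ and $\epsilon$ have conditional mean zero given $Z$, and both have variance at most $C_0$. Lemma 1 and (2) give

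$$E\|\mathbf h\|^2\le C(J+n\delta_n^2)\le Cn\delta_n^2.$$

Together with $\|\mathbf b\|^2\le Cn\delta_n^2$, this proves the first bound. The second follows from

$$E|\mathbf h^\top\boldsymbol\epsilon|=E|\mathbf h^\top\mathbf P\boldsymbol\epsilon|\le\big(E\|\mathbf h\|^2\,E\|\mathbf P\boldsymbol\epsilon\|^2\big)^{1/2}\le C\sqrt{nJ}\,\delta_n$$

and $E(\mathbf b^\top\boldsymbol\epsilon)^2=nE[b(Z)^2\epsilon^2]\le Cn\delta_n^2$. ∎

### S.3 Proof of Theorem 2

The functions $m_k$ are bounded uniformly in $n$. Indeed, $m_k$ is within $L$ of its Taylor polynomial of degree $s$, we have $\int_0^1m_k^2\le C_0/c_0$, and all norms on polynomials of degree at most $s$ are equivalent. Therefore $\|\mathbf M\|\le C\sqrt n$, and computing second moments gives

$$\|n^{-1}\mathbf M^\top\mathbf M-\mathbf U\|=O_p(n^{-1/2}),\qquad \|\mathbf S\|=O_p(\rho_n^{-1/2}).$$

Theorem 1 gives $\|\hat{\mathbf M}-\mathbf M\|=O_p(\sqrt n\,\delta_n)$. Moreover, $\hat{\mathbf v}$ is the diagonal of $\hat{\mathbf U}$ because $\mathbf X^\top\mathbf P_k\mathbf X=\|\mathbf P_k\mathbf X\|^2$, and $\mathbf v$ is the diagonal of $\mathbf U$ by (1). As $n^{-1/2}=O(\delta_n)$, it follows that

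$$\|\hat{\mathbf v}-\mathbf v\|\le\|\hat{\mathbf U}-\mathbf U\|=O_p(\delta_n).\tag{5}$$

Also, $\mu$ is the $L^2$ norm of the projection of $X$ onto the span of the $m_k(Z_k)$. Thus $\rho_n\le u_{11}\le\mu^2\le C_0$.

Now standardize. Multiplication by $\mathbf U^{-1/2}$ enlarges a norm by a factor of at most $\rho_n^{-1/2}$. By (5) and Theorem 1,

$$\begin{aligned}
\mathbf G&:=\mathbf U^{-1/2}\hat{\mathbf U}\mathbf U^{-1/2}=\mathbf I_d+O_p(\delta_n/\rho_n),\\
\hat{\mathbf a}&:=\mu^{-1}\mathbf U^{-1/2}\hat{\mathbf v}=\mathbf a+O_p(\delta_n/\rho_n),\\
\hat{\mathbf S}&:=n^{-1/2}\mathbf U^{-1/2}\hat{\mathbf M}^\top\boldsymbol\epsilon=\mathbf S+O_p\big(\delta_n\sqrt{J/\rho_n}\big).
\end{aligned}\tag{6}$$

All three remainders are $o_p(1)$ by (A4), since $\delta_n^2J/\rho_n\le\delta_n/\rho_n$. In particular, (4) is well defined with probability tending to one. Substituting $\mathbf Y=\mathbf X\beta+\boldsymbol\epsilon$ and using $\hat{\mathbf X}^\top\mathbf X=\hat{\mathbf X}^\top\hat{\mathbf X}$ and $\|\mathbf a\|=1$, we obtain

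$$\sqrt n\,\mu(\hat\beta-\beta)=\frac{\hat{\mathbf a}^\top\mathbf G^{-1}\hat{\mathbf S}}{\hat{\mathbf a}^\top\mathbf G^{-1}\hat{\mathbf a}}=\{\mathbf a+o_p(1)\}^\top\{\mathbf S+o_p(1)\}.\tag{7}$$

This proves (ii). It also gives $\hat\beta-\beta=O_p(n^{-1/2}\rho_n^{-1})=o_p(1)$. The rest of (i) follows from (6) and the identity

$$\hat{\boldsymbol\omega}-\boldsymbol\omega^*=\mu\mathbf U^{-1/2}(\mathbf G^{-1}\hat{\mathbf a}-\mathbf a).$$

For (iii), every subsequence has a further subsequence along which the nonrandom unit vector $\mathbf a$ converges. Along it, (A5) gives $\mathbf a^\top\mathbf S\xrightarrow{D}N(0,\sigma^2)$. The same limit therefore holds along the whole sequence, and (ii) completes the proof. ∎

### S.4 Proofs of Corollary 1 and Theorem 3

For a fixed distribution, $\mathbf S=O_p(1)$ and $\mathbf a^\top\mathbf S=\mu^{-1}n^{-1/2}\sum_ig_i\epsilon_i$. The summands are independent and identically distributed, with mean zero and finite variance. Corollary 1 follows from Theorem 2(ii) and the central limit theorem.

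For Theorem 3 we may replace $\hat{\mathcal A}$ by $\mathcal A$. The case of fixed $p$ under (A5) is then Theorem 2(iii). For the rate, the moment bounds in S.3 applied to $p$ columns give

$$\|\mathbf M\|\le C\sqrt{pn},\qquad\|\hat{\mathbf M}-\mathbf M\|=O_p(\sqrt{pn}\,\delta_n),$$

$$\|n^{-1}\mathbf M^\top\mathbf M-\mathbf U\|=O_p(p/\sqrt n),\qquad\|\mathbf S\|=O_p\big(\sqrt{p/\rho_n}\big).$$

We also have $\|\hat{\mathbf S}-\mathbf S\|\le(n\rho_n)^{-1/2}\sum_k|(\hat{\mathbf m}_k-\mathbf m_k)^\top\boldsymbol\epsilon|$. Hence (5) and (6) hold in norm with each remainder multiplied by $p$.

Since $p\delta_n/\rho_n\to0$ and $J\delta_n\le1$, the first two remainders in (6) are $o_p(1)$ and the third is $o_p(\sqrt p)$. The first equality in (7) now gives $\sqrt n\,\mu|\hat\beta-\beta|=O_p(\sqrt{p/\rho_n})$. The claim follows from $\mu^2=\boldsymbol\omega^{*\top}\mathbf U\boldsymbol\omega^*\ge\rho_n\|\boldsymbol\omega^*\|^2$. ∎

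### S.5 Verification of Cases 2 and 3

In both cases $d=1$, so $\hat{\mathbf X}=\mathbf P\mathbf X$. We use the notation of Section 2.1. Recall that B-splines are nonnegative and sum to one. Each is supported on at most $q$ consecutive knot intervals, and at most $q$ are nonzero at any point.

*Case 2.* With $\mathbf w=\mathbf P(\mathbf Z+\mathbf T)$,

$$\hat\beta-\beta=\frac{\mathbf w^\top\boldsymbol\epsilon+\|\mathbf P\boldsymbol\epsilon\|^2}{\|\mathbf w+\mathbf P\boldsymbol\epsilon\|^2}.$$

By independence, $\mathbf w^\top\boldsymbol\epsilon=O_p(1)\|\mathbf w\|$ and $\|\mathbf P\boldsymbol\epsilon\|^2=O_p(J)=o_p(\sqrt n)$.

Let $i$ be the index of the largest $|T_i|$. It is independent of $\mathbf Z$, and $1/|T_i|=O_p(n^{-1/\gamma})$. Some B-spline $B$ has $B(Z_i)\ge1/q$, and the Cauchy–Schwarz inequality gives $B(Z_i)^2\le P_{ii}\sum_lB(Z_l)^2$. Only $O_p(n/J)$ observations lie within $q$ knot spacings of $Z_i$, so $1/P_{ii}=O_p(n/J)$. Thus $D_n=T_i^2P_{ii}/n$ satisfies

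$$1/D_n=O_p(n^{2-2/\gamma}/J)=o_p(1).$$

Reversing the sign of $T_i$ preserves the distribution of the sample and moves $\mathbf w$ by a distance $2\sqrt{nD_n}$. Hence $\|\mathbf w\|^2\ge nD_n$ with probability at least $1/2$. On that event, $\sqrt n(\hat\beta-\beta)=O_p(D_n^{-1/2})=o_p(1)$.

*Case 3.* Take $n=2^j$ and let $j\to\infty$. With probability bounded away from zero, exactly one observation $Z_i$ lies in $I_j$. The distance from $I_j$ to the rest of the support is of order $j^{-2}$, which eventually exceeds $q$ knot spacings. A B-spline that is nonzero at $Z_i$ then vanishes at every other observation. On this event, $\|\mathbf P\boldsymbol\epsilon\|^2\ge\epsilon_i^2=n/j^2$.

Since $m$ is linear, $\mathbf P\mathbf m=\mathbf m$ and

$$\hat\beta-\beta=\frac{\mathbf m^\top\boldsymbol\epsilon+\|\mathbf P\boldsymbol\epsilon\|^2}{\|\mathbf P\mathbf X\|^2}.$$

Here $\mathbf m^\top\boldsymbol\epsilon=O_p(\sqrt n)$ and $\|\mathbf P\mathbf X\|^2\le\|\mathbf X\|^2=O_p(n)$. As $\sqrt n/j^2\to\infty$, the sequence $\sqrt n(\hat\beta-\beta)$ is not bounded in probability. ∎
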